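\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capp}{cap}

\begin{document}

\title{\bf Feasible Weighted Least Squares on Arbitrary Designs under a Linear Variance Model, with Application to Gene-environment Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under heteroscedasticity the best linear unbiased estimator is weighted least squares, but its weights are unknown. We determine, up to logarithmic factors, how many observations this costs on the worst design. Suppose that the errors are independent and sub-Gaussian, the mean is linear in $d$ features, and the variance is linear in $D$ features. We give a polynomial-time estimator with the following property on every fixed design. With high probability over a pilot sample, its conditional mean squared error for every contrast is within a factor $1+\varepsilon$ of that of the known-variance estimator computed without $O(\varepsilon^{-3}(d+D)\log^2(n/\varepsilon))$ of the $n$ observations. The variances may lie anywhere between $2^{-n}$ and $2^{n}$, and the squared means may be as large as $2^n$. On some designs no estimator can do with fewer than a constant times $d+D$ deletions. We also obtain finite-sample confidence intervals, and asymptotic normality with the oracle variance when the oracle leverages are $o(1/\log^2n)$. Given a consistent variable selector, the inference extends to high dimensional G-E models. In two examples with a scale that approaches zero, composite expectile regression has a strictly slower rate, however many levels it uses.
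\end{abstract}

\section{Introduction}

The noise in a genetic study rarely has the same size for all subjects. One reason is gene-environment (G-E) interaction itself. If an exposure is not recorded, its interactions with the genes enter the error, and the variance becomes a quadratic function of the genes. Some subjects are then much more informative than others, and the analyst does not know which.

Lin, Huang and Ma (2022) seek efficiency under heteroscedasticity through composite expectile regression (CER). They add the asymmetric squared losses of Newey and Powell (1987) over several levels, as Zou and Yuan (2008) did for quantiles. They leave open the normality of the estimator in high dimension, its efficiency as the number of levels grows, and its fast computation. Their heteroscedastic experiment has a feature that they do not use. The scale is a sum of two uniform variables, so the inverse variance has infinite mean. An oracle who knows the variances converges faster than $n^{-1/2}$. This leads to our question: how close can a computable estimator come to that oracle, if neither the design nor the variances are well conditioned?

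The classical answer is asymptotic. For a fixed number of parameters and under regularity conditions, estimated weights are as good as known weights. See Hildreth and Houck (1968) and Amemiya (1977) for linear variance models, and Carroll (1982) and Robinson (1987) for smooth ones. Kolar and Sharpnack (2012) give a sparse version for log-linear variances. These theories control the conditioning of the design and the size of the weights. The closest earlier work is that of Baby, Das, Nagaraj and Netrapalli (2023). For normal covariates $x$ and a variance $(x^Tf)^2$, they alternate between mean and variance estimation on fresh samples, and attain the minimax Euclidean rate up to logarithms. Compton and Schramm (2026) study unstructured variances with well conditioned sub-Gaussian covariates. For a specified error density, the $\rho$-estimators of Baraud, Birg\'e and Sart (2017) give Hellinger bounds on arbitrary designs. They do not come with a polynomial-time algorithm or a sharp comparison for each contrast.

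In this paper we assume a linear variance model and sub-Gaussian errors, and put no condition on the design beyond full rank. We show that not knowing the variances costs a factor $1+\varepsilon$ and a number of observations equal, up to logarithms and a power of $\varepsilon$, to the number of parameters. Prior bounds on the means and variances enter this count only through an iterated logarithm. A lower bound shows that the number of parameters is the right order. We know of no earlier oracle comparison that holds on every design. In the rank-one normal model of Baby et al.\ (2023), their dependence on the dimension remains better than ours, because we treat a quadratic variance as a general quadratic form.

The construction borrows three ideas. Cohen et al.\ (2015) showed that all leverages can be made small by reducing the weights of a few rows. Products of residuals from separate fits remove bias, as in Newey and Robins (2018) and Kline, Saggio and S{\o}lvsten (2020). Saks and Zhou (1999) used random perturbation and rounding to reuse random bits. Our main step is to prove that reweighting contracts in relative error, so that after rounding it forgets its starting point \emph{exactly}. Two pilot samples can then be used in turn for very many rounds, as if each round had new data.

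Section 2 describes the model and the estimator. Section 3 proves the upper and lower bounds. Section 4 treats G-E models and compares the estimator with CER. Section 5 discusses the limitations.

\section{Methods}

\subsection{Linear variance model}

We observe
\begin{equation}\label{model}
Y_i=\mu_i+\xi_i,\qquad \mu_i=x_i^T\theta,\qquad v_i=\mathrm{Var}(\xi_i)=\phi_i^T\omega,\qquad i=1,\dots,n .
\end{equation}
The vectors $x_i\in\mathbb R^d$ and $\phi_i\in\mathbb R^D$ are known and nonrandom, while $\theta$ and $\omega$ are unknown. The model includes groups with unequal variances, random coefficients, and the linear location-scale model of expectile regression. In the last two cases $\phi_i$ lists quadratic monomials of the covariates. Write $f_{1i}=x_i$ and $f_{2i}=\phi_i$, and let $F_k$ be the matrix with rows $f_{ki}^T$. After redundant columns are removed, $F_1$ and $F_2$ have full column rank.

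For a set $\Delta$ of subjects and a contrast $a\in\mathbb R^d$, define
\[
V_\Delta(a)=\sup\Big\{(a^T\vartheta)^2:\ \sum_{i\notin\Delta}(x_i^T\vartheta)^2/v_i\le1\Big\}.
\]
This is the variance of the oracle weighted least squares estimator of $a^T\theta$ when the subjects in $\Delta$ are deleted. It is infinite if $a^T\theta$ is then not estimable. For normal errors, $V_\emptyset(a)$ is the Cram\'er--Rao bound with known variances.

The inputs are bounds $0<h<H$, a sub-Gaussian constant $\kappa\ge1$, a tolerance $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. Put
\begin{gather*}
T=\lceil\log_2(H/h)\rceil,\qquad \Lambda=\log\frac{4nT}{\varepsilon\delta},\qquad \eta=\frac{\varepsilon}{20},\qquad J=\Big\lceil\log_2\frac{12nT}{\eta\delta}\Big\rceil,\\
\pi=\frac{\eta}{6J},\qquad \lambda=\frac{c_\kappa\eta^2\pi}{\Lambda},\qquad R=\frac{n^2H}{\lambda},\qquad \bar R=\frac R\lambda,\qquad \nu=\frac1{\log(\bar R/h)} .
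\end{gather*}
Here $c_\kappa>0$ is a sufficiently small constant depending only on $\kappa$. In particular $\nu\le1/2$. The letter $C$ denotes absolute constants, and $C_\kappa$ denotes constants depending only on $\kappa$. Note that $J\le C\Lambda$. Inequalities and maxima between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. For positive vectors let
\[
\dist(u,u')=\max_i|\log(u_i/u_i')| .
\]

\subsection{Capped variances}

On an arbitrary design some variances cannot be estimated, for example that of a group with one member. We inflate the variances of such subjects until no subject has a large leverage. For $u\in(0,\infty)^n$ and $k=1,2$, define
\begin{gather*}
G_k(u)=\sum_{i=1}^n(u_i^{-k}+R^{-k})f_{ki}f_{ki}^T,\qquad
\Psi_i(u)=\max_{k=1,2}\big\{f_{ki}^TG_k(u)^{-1}f_{ki}/\lambda\big\}^{1/k},\\
\tilde\Psi_i(u)=\Psi_i(u)^{1-\nu}\bar R^{\,\nu}.
\end{gather*}
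Since $f_{ki}^T(F_k^TF_k)^{-1}f_{ki}\le1$, we have $\Psi_i\le\tilde\Psi_i\le\bar R$. If $u'\le cu$ with $c\ge1$, then $G_k(u')\succeq c^{-k}G_k(u)$, and therefore
\begin{equation}\label{mono}
\tilde\Psi(u')\le c^{1-\nu}\tilde\Psi(u).
\end{equation}
Hence, for $b\in[h,H]^n$, the map $u\mapsto b\vee\tilde\Psi(u)$ is a $(1-\nu)$-contraction of $[h,\bar R]^n$ in the metric $\dist$. Denote its unique fixed point by $\capp(b)$. Let $\widehat{\capp}(b)$ be the result of $\lceil\nu^{-1}\log(2^J/(\eta\nu))\rceil$ iterations started at $b$. The cube has diameter $1/\nu$, so
\begin{equation}\label{num}
\dist(\widehat{\capp}(b),\capp(b))\le\eta2^{-J}.
\end{equation}

\subsection{Algorithm}

For a set $B$ of subjects let $E_B=\diag(1\{i\in B\})$, and put
\begin{align*}
G_{k,B}(u)&=\pi^{-1}\sum_{i\in B}u_i^{-k}f_{ki}f_{ki}^T+R^{-k}F_k^TF_k,\\
S_{k,B}(u)&=\pi^{-1}F_kG_{k,B}(u)^{-1}F_k^TE_B\diag(u)^{-k}.
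\end{align*}
Thus $S_{k,B}(u)$ fits a weighted regression to the responses in $B$, with a very small ridge penalty, and returns predictions for all subjects.

\begin{enumerate}
\item Assign the subjects independently to $6J$ disjoint batches, with probability $\pi$ for each batch. The batches form the pilot sample. The unassigned subjects form the main sample $I$. Arrange the batches in two halves, each consisting of $J$ triples. Set $u^0=\widehat{\capp}(H,\dots,H)$.
\item For $t=1,\dots,T$, run the following \emph{pass}. Put $h_t=h\vee2^{-t}H$ and $u=u^{t-1}$. Use the first half if $t$ is odd and the second if $t$ is even. For each of its $J$ triples $(B_1,B_2,B_3)$ in turn, run one \emph{stage}:
\begin{enumerate}
\item compute $m^{(r)}=S_{1,B_r}(u)Y$ for $r=1,2$;
\item set $z_i=(Y_i-m_i^{(1)})(Y_i-m_i^{(2)})$ for $i\in B_3$ and $z_i=0$ otherwise, and compute $\hat v(u)=S_{2,B_3}(u)z$;
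\item truncate the coordinates of $\hat v(u)$ to $[h_t,H]$, call the result $b(u)$, and replace $u$ by $u^+=\widehat{\capp}(b(u))$.
\end{enumerate}
After the $J$ stages, draw an independent $O_t$ uniform on $[0,1]$. Round every $\log u_i$ up to the grid $\eta(O_t+\mathbb Z)$. The resulting vector is $u^t$.
\item With $\hat u=u^T$, return
\[
\hat G=\sum_{i\in I}\frac{x_ix_i^T}{\hat u_i}+\frac{F_1^TF_1}{R},\qquad
\hat\theta=\hat G^{-1}\sum_{i\in I}\frac{x_iY_i}{\hat u_i},\qquad
\hat s(a)^2=a^T\hat G^{-1}a .
\]
\end{enumerate}

We have $\nu^{-1}\le C_\kappa(T+\Lambda)$. The algorithm therefore uses at most $C_\kappa n(d+D)^2T(T+\Lambda)\Lambda^2$ arithmetic operations, counting a logarithm or an exponential as one operation.

\section{Statistical analysis}

We work under three conditions.
\begin{enumerate}
\item The errors $\xi_i$ are independent and centered, and $E\exp\{\xi_i^2/(\kappa^2v_i)\}\le2$.
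\item Model \eqref{model} holds for some $\theta$ and $\omega$.
\item $h\le v_i\le H$ and $\mu_i^2\le H$ for all $i$.
\end{enumerate}
Condition 1 allows the standardized errors to be skewed, discrete and differently distributed. Condition 2 requires the variance model to be exact. Condition 3 is mild, because $\Lambda$ depends on $H/h$ only through $\log\log(H/h)$. For $h=2^{-n}$, $H=2^n$ and $\delta=1/n$, we have $\Lambda=O(\log(n/\varepsilon))$ and the running time is polynomial.

We first show that the algorithm learns all but a few variances with small relative error, and does not seriously underestimate the others. Define the largest oracle leverage by
\[
\ell^*=\max_{k=1,2}\ \max_i\ v_i^{-k}f_{ki}^T\Big(\sum_jv_j^{-k}f_{kj}f_{kj}^T\Big)^{-1}f_{ki}.
\]

\begin{theorem}\label{weights}
Under Conditions 1--3, let $\bar v=\capp(v)$ and $\Delta=\{i:\bar v_i\ne v_i\}$. Then $\bar v\ge v$, the nonrandom set $\Delta$ satisfies
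\[
|\Delta|\le K:=C_\kappa\,\varepsilon^{-3}(d+D)\Lambda^2,
\]
and $P\{\dist(\hat u,\bar v)\le\varepsilon/5\}\ge1-\delta$. If $\ell^*\le\varepsilon^3/(C_\kappa\Lambda^2)$, then $\Delta$ is empty.
\end{theorem}

\begin{proof}
\emph{Step 1: the size of $\Delta$.} Let $u=\capp(b)$. Then $u\ge b$ and $u\ge\Psi(u)$, so
\begin{equation}\label{lev}
u_i^{-k}f_{ki}^TG_k(u)^{-1}f_{ki}\le\lambda\qquad\text{for all }i,k.
\end{equation}
At any argument for which $\tilde\Psi_i\ge h$,
\begin{equation}\label{damp}
\tilde\Psi_i/\Psi_i=(\bar R/\tilde\Psi_i)^{\nu/(1-\nu)}\le e^2 .
\end{equation}
If $u_i>b_i$, then $u_i=\tilde\Psi_i(u)\le e^2\Psi_i(u)$. The left side of \eqref{lev} is then at least $e^{-4}\lambda$ for some $k$. The sum of these left sides over $i$ and $k$ is at most $d+D$. Taking $b=v$ gives $|\Delta|\le e^4(d+D)/\lambda\le K$.

If $\ell^*\le e^{-4}\lambda$, then $\Psi(v)\le e^{-2}v$. By \eqref{damp}, $\tilde\Psi(v)\le v$. So $v$ is the fixed point and $\Delta$ is empty.

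\emph{Step 2: stability of the cap.} Let $u=\capp(b)$ and $u'=\capp(b')$. We claim that
\begin{gather}
\dist(u,u')\le\dist(b,b'),\label{s1}\\
|b-b'|\le ru\ \text{ with }r\le\tfrac12\quad\Longrightarrow\quad(1-r)u\le u'\le(1+r)u.\label{s2}
\end{gather}
The conclusion of \eqref{s2} gives $\dist(u,u')\le2r$. Its hypothesis measures the perturbation against $u$, which can be far larger than $b$.

Suppose that $c=\max_ju_j'/u_j>1$, attained at $i$. By \eqref{mono}, $\tilde\Psi_i(u')\le c^{1-\nu}u_i<u_i'$, so $u_i'=b_i'$. Hence $c=b_i'/u_i\le b_i'/b_i$. Under the hypothesis of \eqref{s2}, also $c\le(b_i+ru_i)/u_i\le1+r$. In the same way, if $\max_ju_j/u_j'>1$ is attained at $i$, then $u_i=b_i$. This gives $u_i/u_i'\le b_i/b_i'$, and under the hypothesis of \eqref{s2} it gives $u_i'\ge b_i'\ge(1-r)u_i$. Both claims follow.

Define the nonrandom targets $\bar v^t=\capp(v\vee h_t)$, with $h_0=H$. Then $\bar v^T=\bar v$. By \eqref{num} and \eqref{s1},
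\begin{equation}\label{path}
\dist(u^0,\bar v^0)\le\eta,\qquad\dist(\bar v^{t-1},\bar v^t)\le\log2 .
\end{equation}

\emph{Step 3: the batches represent the design.} Fix $t$, and write $w=\bar v^t$ and $W=\diag(w)$. Put
\[
Q_k=W^{-k/2}F_kG_k(w)^{-1/2},\qquad Q_{k,B}=\pi^{-1/2}E_BQ_k .
\]
Then $\|Q_k\|\le1$, and by \eqref{lev} each row of $Q_k$ has norm at most $\sqrt\lambda$. The matrix $Q_{k,B}^TQ_{k,B}-Q_k^TQ_k$ is a sum of independent centered symmetric matrices of dimension at most $n$. Each has norm at most $\lambda/\pi$, and so does the sum of their expected squares. For such a sum, the matrix Bernstein inequality (Tropp, 2012) bounds the probability of a norm above $1/2$ by $2n\exp\{-\pi/(10\lambda)\}$.

Take a union bound over the $12JT$ choices of $t\ge1$, $k$ and $B$. With probability at least $1-\delta/2$, all of them satisfy
\begin{equation}\label{batch}
G_{k,B}(w)\succeq\tfrac12G_k(w),\qquad\|Q_{k,B}\|^2\le\tfrac32 .
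\end{equation}
From now on we condition on an assignment with this property.

\emph{Step 4: one stage.} Fix a stage of pass $t$, and nonrandom $u,u'$ in $\mathcal N=\{u:\dist(u,w)\le1\}$. We show that, with probability at least $1-\delta/(4JT)$,
\begin{equation}\label{stage}
|\hat v(u)-v|\vee|\hat v(u')-v|\le\eta w,\qquad|\hat v(u)-\hat v(u')|\le\eta\dist(u,u')\,w .
\end{equation}
Say that a function on $\mathcal N$ \emph{has size} $y$ in a given norm if its norm and its Lipschitz constant for $\dist$ are both at most $Cy$. Sizes multiply under products whenever the corresponding norms do. The matrices
\[
\Omega_k(u)=\diag(w_i/u_i)^k,\qquad A_{k,B}(u)=G_k(w)^{1/2}G_{k,B}(u)^{-1}G_k(w)^{1/2}
\]
have size $1$ in operator norm. For $A_{k,B}$ this follows from \eqref{batch} and from $G_{k,B}(u')\preceq e^{2\dist(u,u')}G_{k,B}(u)$, which holds for all pairs. Direct multiplication gives
\begin{equation}\label{smooth}
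W^{-k/2}S_{k,B}W^{k/2}=\pi^{-1/2}Q_kA_{k,B}Q_{k,B}^T\Omega_k .
\end{equation}
For a vector $y$ in the column space of $F_k$, the normalized ridge bias is
\[
W^{-k/2}(y-S_{k,B}y)=R^{-k/2}Q_kA_{k,B}\big[R^{-k/2}G_k(w)^{-1/2}F_k^T\big]y .
\]
The matrix in brackets has norm at most $1$. For $(k,y)=(1,\mu)$ and $(k,y)=(2,v)$, this bias therefore has Euclidean size $\zeta:=\sqrt{nH/R}=\sqrt{\lambda/n}$.

Let $\tilde\xi=W^{-1/2}\xi$. Since $w\ge v$, its coordinates satisfy $E\exp(\tilde\xi_j^2/\kappa^2)\le2$. By \eqref{smooth}, for $r=1,2$,
\[
E_{B_3}W^{-1/2}(Y-m^{(r)})=M_r\tilde\xi+c_r,\qquad M_r=E_{B_3}-Q_{1,B_3}A_{1,B_r}Q_{1,B_r}^T\Omega_1 .
\]
Here $M_r$ has size $1$ in operator norm, and the nonrandom vector $c_r$ has size $\zeta$. For $j\in B_3$, $(M_r\tilde\xi)_j$ equals $\tilde\xi_j$ minus a linear form in the errors of $B_r$. The three batches are disjoint, so
\begin{equation}\label{unb}
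E\{(M_1\tilde\xi)_j(M_2\tilde\xi)_j\}=v_j/w_j,\qquad j\in B_3 .
\end{equation}

Fix $i$, and let $p(u)$ be row $i$ of $W^{-1}S_{2,B_3}(u)W$. It is supported on $B_3$. By \eqref{smooth}, it has size $\sqrt{\lambda/\pi}$ in Euclidean norm and size $\lambda/\pi$ in maximum norm. Hence $N(u)=M_1^T\diag(p)M_2$ has size $\sqrt{\lambda/\pi}$ in Frobenius norm and size $\lambda/\pi$ in operator norm. By \eqref{unb}, $E\tilde\xi^TN\tilde\xi=(S_{2,B_3}v)_i/w_i$. Consequently
\[
\frac{\hat v_i(u)-v_i}{w_i}=\tilde\xi^TN(u)\tilde\xi-E\tilde\xi^TN(u)\tilde\xi+\mathrm{rem}(u),
\]
where
\[
\mathrm{rem}=c_1^T\diag(p)M_2\tilde\xi+c_2^T\diag(p)M_1\tilde\xi+c_1^T\diag(p)c_2+\frac{(S_{2,B_3}v-v)_i}{w_i}
\]
has size $\zeta(1+\|\tilde\xi\|)$ for every realization of the errors.

The Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that, for a nonrandom square matrix $N$ and $y>0$,
\[
P\big\{|\tilde\xi^TN\tilde\xi-E\tilde\xi^TN\tilde\xi|>C\kappa^2(\|N\|_F\sqrt y+\|N\|y)\big\}\le2e^{-y}.
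\]
Apply it to $N(u)$, $N(u')$ and $N(u)-N(u')$ for every $i$, with $y=\log(32nJT/\delta)\le C\Lambda$. Also, $\|\tilde\xi\|\le C\kappa\sqrt{ny}$ except with probability $2ne^{-y}$. The total failure probability is at most $8ne^{-y}=\delta/(4JT)$. Otherwise \eqref{stage} holds with $\eta$ replaced by
\[
C\kappa^2\big(\sqrt{\lambda\Lambda/\pi}+\lambda\Lambda/\pi\big).
\]
Since $\lambda\Lambda/\pi=c_\kappa\eta^2$, this is at most $\eta$ for small $c_\kappa$. This proves \eqref{stage}.

\emph{Step 5: one pass forgets its input.} Truncation to $[h_t,H]$ is $1$-Lipschitz in each coordinate and sends $v$ to $v\vee h_t$. On \eqref{stage}, property \eqref{s2} puts $\capp(b(u))$ and $\capp(b(u'))$ between $(1-\eta)w$ and $(1+\eta)w$. It follows that
\[
|b(u)-b(u')|\le2\eta\dist(u,u')\capp(b(u)).
\]
The factor $2\eta\dist(u,u')$ is at most $1/2$. A second use of \eqref{s2}, together with \eqref{num}, gives
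\[
\dist(u^+,w)\vee\dist(u'^+,w)\le3\eta,\qquad\dist(u^+,u'^+)\le\tfrac12\dist(u,u')+2\eta2^{-J}.
\]
The stages of a pass use disjoint subjects, so Step 4 applies at each stage conditionally on the earlier ones. With probability at least $1-\delta/(4T)$, two runs started at $u$ and $u'$ therefore end within $3\cdot2^{-J}$ of each other and within $3\eta$ of $w$.

The shifted grid separates two numbers at distance $y$ with probability at most $y/\eta$. So it separates the two runs in some coordinate with probability at most $3n2^{-J}/\eta\le\delta/(4T)$. Let $\Pi_t$ be the random map performed by pass $t$, including the rounding. We have shown that, for nonrandom $u,u'\in\mathcal N$,
\begin{equation}\label{forget}
P\big\{\Pi_t(u)=\Pi_t(u')\ \text{and}\ \dist(\Pi_t(u),\bar v^t)\le4\eta\big\}\ge1-\delta/(2T).
\end{equation}

\emph{Step 6: reuse of the data.} The actual input $u^{t-1}$ depends on both halves of the pilot sample, so \eqref{forget} does not apply to it directly. Define instead
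\[
\tilde u^0=u^0,\qquad\tilde u^t=\Pi_t(\bar v^t),\quad t\ge1 .
\]
The vector $\tilde u^0$ is nonrandom. For $t\ge2$, $\tilde u^{t-1}$ depends only on $O_{t-1}$ and on the half used in pass $t-1$. In both cases $\tilde u^{t-1}$ is independent of $\Pi_t$.

Let $\mathcal B_t$ be the event that $\dist(\tilde u^{t-1},\bar v^{t-1})\le4\eta$, but at least one of
\[
\Pi_t(\tilde u^{t-1})=\tilde u^t,\qquad\dist(\tilde u^t,\bar v^t)\le4\eta
\]
fails. By \eqref{path} and $4\eta+\log2<1$, the first requirement puts $\tilde u^{t-1}$ in $\mathcal N$. Condition on $\tilde u^{t-1}$ and apply \eqref{forget} with $u'=\bar v^t$. This gives $P(\mathcal B_t)\le\delta/(2T)$.

If no $\mathcal B_t$ occurs, induction on $t$ shows that $u^t=\tilde u^t$ and $\dist(u^t,\bar v^t)\le4\eta$ for all $t\le T$. Including Step 3, the failure probability is at most $\delta$. Finally, $4\eta=\varepsilon/5$.
\end{proof}

We now compare $\hat\theta$ with the oracle. Let $\mathcal F$ be the $\sigma$-field generated by the assignment, the pilot responses and the shifts $O_t$.

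\begin{theorem}\label{main}
Under Conditions 1--3, let $\Delta$ be the set in Theorem \ref{weights}.
\begin{enumerate}
\item[(a)] There is an event $\mathcal E\in\mathcal F$ of probability at least $1-\delta$ on which, for all $a\in\mathbb R^d$,
\[
E\big[\{a^T(\hat\theta-\theta)\}^2\mid\mathcal F\big]\le(1+\varepsilon)V_\Delta(a),\qquad\hat s(a)^2\le(1+\varepsilon)V_\Delta(a).
\]
\item[(b)] For every $a$ and $z\ge1$, with $\Phi$ the standard normal distribution function,
\[
P\big\{|a^T(\hat\theta-\theta)|\le(1+\varepsilon)z\hat s(a)\big\}\ge2\Phi(z)-1-\varepsilon-\delta .
\]
\item[(c)] Consider a sequence of models and nonzero contrasts, with $\kappa$ fixed and $\varepsilon,\delta\to0$. If $V_\Delta(a)/V_\emptyset(a)\to1$, then
\[
\frac{a^T(\hat\theta-\theta)}{\hat s(a)}\to_d N(0,1),\qquad\frac{\hat s(a)^2}{V_\emptyset(a)}\to_p1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the event that \eqref{batch} holds and $\dist(\hat u,\bar v)\le4\eta$. The preceding proof gives $P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$, conditionally on $\mathcal F$, and take $a\ne0$. Summing the second bound of \eqref{batch} over the $6J$ batches gives
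$\sum_{i\notin I}x_ix_i^T/\bar v_i\preceq\tfrac32\eta\,G_1(\bar v)$. Hence
\begin{equation}\label{gram}
\hat G\succeq e^{-4\eta}(1-\tfrac32\eta)\,G_1(\bar v)\succeq\frac1{1+7\eta}\sum_{i\notin\Delta}\frac{x_ix_i^T}{v_i}.
\end{equation}
Writing $\hat s=\hat s(a)$, we obtain $\hat s^2\le(1+7\eta)V_\Delta(a)$.

Put $\vartheta=\hat G^{-1}a$, $P_0=F_1^TF_1/R$ and $k_i=x_i^T\vartheta/\hat u_i$. Then
\[
a^T(\hat\theta-\theta)=\sum_{i\in I}k_i\xi_i-\vartheta^TP_0\theta .
\]
The squared bias is at most $(\vartheta^TP_0\vartheta)(\theta^TP_0\theta)\le\hat s^2nH/R\le\lambda\hat s^2$. Given $\mathcal F$, the errors in $I$ remain independent with their original laws. So the sum has variance
\[
s_0^2=\sum_{i\in I}k_i^2v_i\le e^{4\eta}\sum_{i\in I}k_i^2\hat u_i\le e^{4\eta}\hat s^2 .
\]
Since $(e^{4\eta}+\lambda)(1+7\eta)\le1+20\eta$, part (a) follows.

By \eqref{lev} and \eqref{gram}, $x_i^T\hat G^{-1}x_i\le C\lambda\bar v_i$. Therefore $|k_i|\sqrt{v_i}\le C\sqrt\lambda\,\hat s$. By the Berry--Esseen theorem, the distribution function of $\sum k_i\xi_i/s_0$ differs from $\Phi$ by at most
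\begin{equation}\label{be}
C\sum_{i\in I}E|k_i\xi_i|^3/s_0^3\le C\kappa^3\sqrt\lambda\,\hat s/s_0 .
\end{equation}
The interval in (b) covers whenever $|\sum k_i\xi_i|\le(1+\varepsilon/2)z\hat s$. This threshold is at least $zs_0$ and at least $\hat s$. If $s_0\ge\lambda^{1/6}\hat s$, use \eqref{be}. Otherwise use Chebyshev's inequality. In either case the conditional coverage is at least $2\Phi(z)-1-C\kappa^3\lambda^{1/3}$. As $\lambda\le c_\kappa\varepsilon^3$, this proves (b).

For (c), let $\mathcal I=\sum_{i=1}^nx_ix_i^T/v_i$. We have $\sum_{i\in I}k_ix_i=a-P_0\vartheta$ and $P_0\preceq(H/R)\mathcal I$. The Gauss--Markov inequality gives
\[
s_0\ge\|\mathcal I^{-1/2}(a-P_0\vartheta)\|\ge V_\emptyset(a)^{1/2}-(H/R)^{1/2}\hat s .
\]
Together with the upper bounds on $s_0$ and $\hat s$, this shows that $s_0^2$, $\hat s^2$ and $V_\emptyset(a)$ are asymptotically equivalent, uniformly on $\mathcal E$. Now apply \eqref{be} and the bound on the bias.
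\end{proof}

Part (c) applies whenever deleting any $K$ subjects changes the oracle variance by a factor $1+o(1)$. It also applies to all contrasts if $T$ is polynomial in $n$ and $\ell^*\log^2n\to0$. In that case take $\delta=1/n$ and let $\varepsilon\to0$ slowly enough that $\Delta$ is empty. When $\ell^*$ is of order $(d+D)/n$, this permits $d+D=o(n/\log^2n)$.

Next we show that order $d+D$ deletions are needed, even if the factor $1+\varepsilon$ is replaced by any constant and computation is unlimited. Write $V_{\Delta,j}$ for $V_\Delta$ at the $j$th unit vector.

\begin{theorem}\label{lower}
For every $A\ge1$ there is $c_A>0$ with the following property. Let $d\ge1$, $D\ge3$, $d+D\ge1/c_A$ and $n\ge2(d+D)$. There is a design with $n$ subjects, at most $d$ mean features and at most $D$ variance features such that every estimator $\tilde\theta$, possibly randomized, fails in the following sense. For some model with normal errors that satisfies Conditions 2 and 3 with $h=1$ and $H=n^2/c_A$, and for every set $\Delta$ with $|\Delta|\le c_A(d+D)$,
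\[
\max_jP\{(\tilde\theta_j-\theta_j)^2>A\,V_{\Delta,j}\}\ge1/4 .
\]
\end{theorem}

\begin{proof}
In both constructions the unused subjects have $x_i=0$ and form one variance group, with variance $1$.

\emph{Case $d\ge D$.} Take two observations $Y_j,Y_j'$ with mean $\theta_j$ for each $j\le d$. The $Y_j$ share one variance and the $Y_j'$ share another. The pair of variances is either $(1,M)$ or $(M,1)$. Put $r=\sqrt A+3$, and choose $M\ge1$ so large that $P\{|N(0,M+1)|\le2r\}\le0.02$. Give the $\theta_j$ independent uniform priors on $[-b,b]$, where $b=50d\sqrt M$.

Shifting this prior by $y$ changes it by at most $|y|/(2b)$ in total variation. So under either pair of variances, the law of $(Y_j,Y_j'-Y_j)_{j\le d}$ is within $0.01$ of
\[
\mathbb Q=\{U[-b,b]\otimes N(0,M+1)\}^{\otimes d}.
\]
The events $|\tilde\theta_j-Y_j|\le r$ and $|\tilde\theta_j-Y_j'|\le r$ can both occur only if $|Y_j'-Y_j|\le2r$. Their $\mathbb Q$-probabilities thus add to at most $1.02$. For one of the two groups the average over $j$ is at most $0.51$. Let that group have variance $1$. The average of $P\{|\tilde\theta_j-\theta_j|\le\sqrt A\}$ over $j$ and the prior is then at most
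\[
0.51+0.01+P\{|N(0,1)|>3\}<0.53 .
\]
Hence, for some $\theta$, more than $d/4$ coordinates satisfy $P\{(\tilde\theta_j-\theta_j)^2>A\}\ge1/4$. If $|\Delta|\le d/4$, one of them keeps its observation of variance $1$, and so has $V_{\Delta,j}\le1$.

\emph{Case $D>d$.} Take $m=D-1$ observations with a common mean $\theta$ and unrestricted variances. Independently, let each variance be $1$ with prior probability $\rho=M^{-3/2}$ and $M^2$ otherwise, where $M\ge2$. With $\varphi_M$ the $N(0,M^2)$ density, the errors have density $f=\rho\varphi_1+(1-\rho)\varphi_M$. Its Fisher information satisfies
\[
\int\frac{f'^2}{f}\le\frac2{M^2}+4\rho^2\int\frac{\varphi_1'^2}{\varphi_M}\le\frac2{M^2}+C\rho^2M\le\frac C{M^2}.
\]
Thus $\int(\sqrt{f(\cdot-b)}-\sqrt f)^2\le Cb^2/M^2$. For $b=c_1M/\sqrt m$ with a small absolute constant $c_1$, the laws of the sample at $\theta=0$ and $\theta=b$ are within $0.1$ in total variation. With equal prior weights on these two values, $P\{|\tilde\theta-\theta|\ge b/2\}\ge0.45$.

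For large $m$, at least $\rho m/2$ variances equal $1$ with prior probability at least $0.9$. Some model with that many unit variances therefore has $P\{|\tilde\theta-\theta|\ge b/2\}\ge0.35$. If $|\Delta|\le\rho m/4$, then $V_{\Delta,1}\le4M^{3/2}/m$. For $M$ large in terms of $A$, we have $A V_{\Delta,1}<c_1^2M^2/(4m)=b^2/4$.

In both cases $M$ depends only on $A$, so a small $c_A$ meets all the requirements.
\end{proof}

By Markov's inequality, the conclusion of Theorem \ref{main}(a) makes the probability in Theorem \ref{lower} at most $\delta+2/A$. Taking $A=16$ and $\delta<1/8$ shows that no estimator has that guarantee on all designs with $o(d+D)$ deletions.

\section{Gene-environment interaction analysis}

\subsection{Inference after selection}

Lin, Huang and Ma (2022) use the hierarchical model
\[
Y_i=b+\sum_{k=1}^qZ_{ik}\alpha_k+\sum_{j=1}^pX_{ij}\beta_j+\sum_{k=1}^q\sum_{j=1}^pZ_{ik}X_{ij}\beta_j\gamma_{kj}+\xi_i ,
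\]
with E factors $Z_{ik}$ and G factors $X_{ij}$. Let $\mathcal A$ index the $s$ nonzero G effects and interactions. Suppose that unrecorded exposures $\tilde Z_{il}$ obey the same hierarchy:
\[
\xi_i=\sum_l\tilde Z_{il}\Big(\tilde\alpha_{l0}+\sum_kZ_{ik}\tilde\alpha_{lk}+\sum_jX_{ij}\beta_j\tilde\gamma_{lj}\Big).
\]
Let the vectors $\tilde Z_i$ be iid, centered and independent of the recorded covariates. Then $v_i$ is a quadratic polynomial in the E factors and the active genes, whatever the number of unrecorded exposures. The hierarchy thus lets the selected mean model determine the variance model. We may take $d=1+q+s$ and $D\le d(d+1)/2$, neither of which involves $p$.

\begin{corollary}
Treat the covariates as fixed. Suppose that Conditions 1 and 3 hold, that the mean design built from $\mathcal A$ has full column rank, and that $v_i$ is a polynomial of degree at most two in the E factors and the active genes. Let $\hat{\mathcal A}$ be any selector, possibly using the same data, with $P(\hat{\mathcal A}\ne\mathcal A)\le\delta'$. Run the algorithm with the features built from $\hat{\mathcal A}$.

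Then there is a nonrandom $\Delta$ with $|\Delta|\le C_\kappa\varepsilon^{-3}(1+q+s)^2\Lambda^2$ such that, with probability at least $1-\delta-\delta'$, $\hat s(a)^2\le(1+\varepsilon)V_\Delta(a)$ for all $a$. Theorem \ref{main}(b) holds with $\delta+\delta'$ in place of $\delta$, and Theorem \ref{main}(c) holds if also $\delta'\to0$.
\end{corollary}

\begin{proof}
On $\{\hat{\mathcal A}=\mathcal A\}$ the output equals that of the run which uses $\mathcal A$ and the same randomization. Apply Theorem \ref{main} to that run.
\end{proof}

The oracle in this corollary knows both the active set and all the variances. For consistent selection under heteroscedastic errors, see for example Hermann and Holzmann (2020).

\subsection{Comparison with composite expectile regression}

Given the true active set and no penalty, CER minimizes
\begin{equation}\label{cer}
\frac12\sum_{l=1}^L\sum_{i=1}^n\big|\tau_l-1\{Y_i<b_l+x_i^T\theta\}\big|\,(Y_i-b_l-x_i^T\theta)^2,\qquad\tau_l=\frac l{L+1}.
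\end{equation}
We compare the methods under two scales. Let $U_{i1},U_{i2}$ be observed independent uniform variables on $[0,1]$.
\begin{itemize}
\item Setting I: $\sigma_i=U_{i1}$, which up to a constant is the scale used by Wang, Wu and Li (2012).
\item Setting II: $\sigma_i=U_{i1}+U_{i2}$, as in Lin, Huang and Ma (2022).
\end{itemize}
The variables $\xi_i/\sigma_i$ are iid, centered and sub-Gaussian with variance $1$, and are independent of all covariates. Let $x_i=(x_i^0,g_i)$. The block $x_i^0$ contains the intercept and any other covariates. The block $g_i$ contains $s_g\ge1$ genes, with coefficient vector $\theta_g$. The $g_i$ are iid standard normal vectors, independent of all the $x_i^0$, $U_{i1}$ and $U_{i2}$. The variance features may be any list that spans the quadratic monomials in $(U_{i1},U_{i2})$.

\begin{theorem}
Suppose that $d+D\le n^{1-c}$ for a fixed $c>0$, and that $\max_i\mu_i^2\le2^n$ with probability tending to one. Take $\varepsilon=1/2$, $\delta=1/n$, $h=2^{-n}$ and $H=2^n$. Then
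\[
\|\hat\theta_g-\theta_g\|^2=
\begin{cases}
O_p\{s_g(d+D)\log^2n/n^2\}&\text{in Setting I},\\
O_p\{s_g/(n\log n)\}&\text{in Setting II}.
\end{cases}
\]
In both settings and for every sequence $L=L_n$, any minimizer $\tilde\theta$ of \eqref{cer} satisfies $\|\tilde\theta_g-\theta_g\|^{-2}=O_p(n/s_g)$.
\end{theorem}

\begin{proof}
Condition 3 holds with probability tending to one, and we apply Theorem \ref{main} given the covariates. Let $K$ be an integer of order $(d+D)\log^2n$ with $K\ge d\vee|\Delta|$. Put $m=C_1K$ for a large absolute integer $C_1$. Sort the subjects so that $\sigma_{(1)}\le\dots\le\sigma_{(n)}$, and form $\lfloor n/m\rfloor$ consecutive blocks of length $m$.

Take any $m-K$ subjects of one block, and project their $g$ columns off their $x^0$ columns. The resulting Gram matrix is Wishart with $m'\ge m-2K$ degrees of freedom. The square root of its least eigenvalue is below $\sqrt{m'}-\sqrt{s_g}-y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001). So the least eigenvalue is at least $m/4$, except with probability $e^{-m/32}$. There are at most $n(eC_1)^K\le ne^{m/64}$ choices of block and subset. With probability tending to one, therefore, for all $\vartheta$,
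\[
\sum_{i\notin\Delta}\frac{(x_i^T\vartheta)^2}{v_i}\ge\frac{\|\vartheta_g\|^2}4\sum_{r=1}^{\lfloor n/m\rfloor}\frac m{\sigma_{(rm)}^2}\ge\frac{\|\vartheta_g\|^2}4\sum_{i>m}\sigma_{(i)}^{-2}.
\]
A binomial variable with mean $2i$ is below $i$ with probability at most $e^{-i/4}$. Hence, with probability tending to one and for all $m<i\le n/4$, we have $\sigma_{(i)}\le2i/n$ in Setting I and $\sigma_{(i)}^2\le4i/n$ in Setting II. The last sum is then at least of order $n^2/m$ and $n\log n$, respectively. Summing Theorem \ref{main}(a) over the $s_g$ coordinates gives the upper bounds.

For CER, let $\Xi$ have rows $g_i^T$. Minimize \eqref{cer} over everything except the coefficient of $g$. The resulting profile is convex, and its gradient is $L\|\Xi\|^2$-Lipschitz. At the true $\theta_g$ the gradient is $-\Xi^T\psi$, where
\[
\psi_i=\sum_l|\tau_l-1\{r_i<b_l\}|(r_i-b_l).
\]
Here the $b_l$ are the profiled intercepts, and $r$ is $\xi$ minus a vector in the span $\mathcal X_0$ of the $x^0$ columns. The vector $\psi$ depends only on $\xi$ and the $x_i^0$. So $\Xi^T\psi/\|\psi\|$ is standard normal in $\mathbb R^{s_g}$ whenever $\psi\ne0$.

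The map $r_i\mapsto\psi_i$ is the same continuous increasing function for all $i$. Its slope is at least $\sum_l\tau_l(1-\tau_l)\ge L/6$, so it has a zero. As $\mathcal X_0$ contains the constants, $\|\psi\|$ is at least $L/6$ times the distance from $\xi$ to $\mathcal X_0$. The projection of $\xi$ on $\mathcal X_0$ has expected squared norm at most $4d=o(n)$. The squared distance is thus $nE\sigma_1^2\,(1+o_p(1))$. Also $\|\Xi\|^2\le9n$ with probability tending to one. The gradient vanishes at $\tilde\theta_g$, so with probability tending to one
\[
\|\tilde\theta_g-\theta_g\|\ge\frac{\|\Xi^T\psi\|}{L\|\Xi\|^2}\ge\frac1{C\sqrt n}\cdot\frac{\|\Xi^T\psi\|}{\|\psi\|}.
\]
The square of the last ratio is $\chi^2$ with $s_g$ degrees of freedom, which proves the claim.
\end{proof}

\section{Summary and discussion}

Under a linear variance model with independent sub-Gaussian errors, oracle weighted least squares can be matched on every design in polynomial time. The cost is a factor $1+\varepsilon$ and at most $C_\kappa\varepsilon^{-3}(d+D)\Lambda^2$ observations, and order $d+D$ is unavoidable. In the two settings of Section 4.2, adding expectile levels cannot recover the information carried by the low-variance subjects, while weighting improves the rate.

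Several limitations remain. The upper and lower bounds differ by the factor $\Lambda^2$, and we have not determined the best dependence on $\varepsilon$. The constants are conservative, and we report no numerical study. The variance model must be exact, because the proof uses the unbiasedness in \eqref{unb}. Log-linear variances and heavy-tailed errors are not covered. For $p\gg n$ we assume consistent selection rather than prove it. An extension to families or repeated measurements would need a matrix version of the stability property \eqref{s2}.

\end{document}
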